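\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\T}{\mathbb{T}}
\newcommand{\rf}{\mathfrak{r}}
\newcommand{\Ch}{\mathcal{C}}
\newcommand{\An}{\mathcal{A}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\Pa}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{The divide-and-conquer sequential Monte Carlo algorithm:\\ necessary and sufficient conditions for the central limit theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine exactly when the divide-and-conquer sequential Monte Carlo (DaC-SMC) algorithm obeys a central limit theorem. Kuntz, Crucinio and Johansen proved one for bounded, positive weights. Assuming only that the measures involved are finite and non-zero, we show that their conclusion holds if and only if their asymptotic variance is finite and, for every set of $k\geq2$ nodes on separate branches of the tree, the corresponding marginal importance weight has tail $o(t^{-2k/(2k-1)})$. Asymptotic normality of the normalizing constant estimate alone forces all of these conditions, and on no tree is any of them redundant. We also prove a Lindeberg--Feller theorem for general normalizations and node-dependent numbers of particles, identify the rate of convergence when it is slower than $N^{-1/2}$, and characterize asymptotic normality for lightweight mixture resampling.
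\end{abstract}

\noindent\emph{MSC:} Primary 65C05; secondary 60F05, 60G55.\\
\emph{Keywords:} central limit theorem, interacting particle systems, product-form estimators, heavy-tailed weights, Poisson embedding.

\tableofcontents

\section{Introduction}

The divide-and-conquer sequential Monte Carlo (DaC-SMC) algorithm of Lindsten et al.~\cite{Lindsten} approximates a distribution by moving populations of particles from the leaves of a tree to its root. At each node it forms all tuples consisting of one particle from each child, weights them, and resamples. Separate branches can be processed in parallel. The method has been applied to smoothing~\cite{Corenflos}, high-dimensional filtering~\cite{CJ} and the melding of Bayesian submodels~\cite{LiuGoudie}.

Its central limit theorem (CLT) is due to Kuntz, Crucinio and Johansen~\cite[Theorem~6]{KCJ}, who assume that all weight functions are positive and bounded. Boundedness often fails. A weight that introduces correlation between Gaussian variables while preserving their marginals is unbounded, and so are the weights in the hierarchical model of~\cite[Examples~1--2]{KCJ}. One might expect the CLT to hold whenever the expression for its variance is finite. This is true when the tree is a line and false on every other tree.

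The reason is as follows. With $N$ particles per node, $k$ nodes on separate branches supply $N^k$ tuples. A region whose probability under the product of their sampling distributions is much smaller than $N^{-k}$ is therefore usually missed. If the target gives that region mass of order $N^{-1/2}$, the omission is visible on the scale of the CLT. The asymptotic variance looks at one node at a time and cannot detect this.

The goal of this paper is to prove that such regions and an infinite variance are the only obstructions to the CLT, and that each of them always destroys it.

\subsection{Relation to the literature and contributions}

The closest work is~\cite{KCJ}. Its discussion suggests relaxing boundedness by means of classes of integrable functions, as was done for standard SMC in~\cite{Chopin,DoucMoulines}. That approach leads to sufficient conditions. The $L^p$ bounds of~\cite{Corenflos} track the size of the tree but also assume bounded weights. For a single product-form step, asymptotic normality is shown in~\cite{KCJproduct} for square-integrable integrands. We know of no necessary and sufficient condition for DaC-SMC in the literature. The exponent $2k/(2k-1)$ itself is not new: moments of this order are the classical sufficient condition for the $k$th Hoeffding component of a U-statistic of independent samples to be negligible~\cite{GineZinn,KB}.

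Our contributions are the following.
\begin{itemize}
\item \emph{A characterization of the CLT.} We give an explicit condition that is equivalent to each of the three conclusions of~\cite[Theorem~6]{KCJ}, namely those for the normalizing constant, the unnormalized target and the normalized target (Theorem~\ref{thm:clt}). No part of the condition can be dropped (Theorem~\ref{thm:indep}).
\item \emph{Other normalizations and slower rates.} The distribution of one function under the target decides whether the normalizing constant estimate is asymptotically normal on any given scale of order at least $N^{-1/2}$ (Theorem~\ref{thm:lf}). It also fixes the rate of convergence (Theorem~\ref{thm:rate}).
\item \emph{Variants.} The number of particles may depend on the node. As a result we also cover lightweight mixture resampling with uniformly drawn tuples (Corollary~\ref{cor:light}). Both kinds of variant are described without analysis in~\cite[Section~3.4]{KCJ}.
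\end{itemize}

Several of our tools are borrowed. Poisson resampling for particle filters appears in~\cite{MNS}. Embedding multinomial sampling in Poisson processes, at the cost of independent Gamma variables, is a classical device for urn problems~\cite{Holst}, and we remove the resulting random times in the manner of Anscombe~\cite{Anscombe}, using Cairoli's iteration of Doob's inequality~\cite{Cairoli}. Expansions of SMC moments over genealogies appear in~\cite{Cerou}. Bounds on cumulants through connected diagrams, and the use of positivity in them, are familiar from random graphs~\cite{Janson} and Poisson U-statistics~\cite{LRP}. Truncating importance weights according to their size under the target is central to~\cite{CD}.

\subsection{Paper structure}

Section~\ref{sec:background} recalls the algorithm. Section~\ref{sec:theory} states the results, outlines their proofs and draws some consequences. Section~\ref{sec:discussion} lists what remains open. The theorems are proved in Appendices~\ref{app:notation}--\ref{app:indep}.

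\section{Background: the divide-and-conquer sequential Monte Carlo algorithm}\label{sec:background}

\subsection{Problem definition}

Let $\T$ be a finite tree with root $\rf$. A node $v$ has a set of children $\Ch_v$, is the root of a subtree $\T_v$, and carries a measurable space $E_v$. An \emph{antichain} is a set $A$ of nodes none of which descends from another. We write
\[
\T_A:=\bigcup_{v\in A}\T_v,\qquad \bm E_A:=\prod_{u\in\T_A}E_u,
\]
and $\bm x_A$ for a point of $\bm E_A$. We identify $v$ with $\{v\}$ and treat $\bm E_\emptyset$ as a single point. The set of non-empty antichains is denoted by $\An$.

Each node has a Markov kernel $K_v$ from $\bm E_{\Ch_v}$ to $E_v$ and a measurable weight function $w_{v_-}:\bm E_{\Ch_v}\to[0,\infty)$. At a leaf, $K_v$ is a probability distribution and $w_{v_-}=1$. Starting from the leaves, define
\[
\gamma_v(d\bm x_v):=\Big(\prod_{c\in\Ch_v}\gamma_c(d\bm x_c)\Big)w_{v_-}(\bm x_{\Ch_v})K_v(\bm x_{\Ch_v},dx_v),\qquad \mathcal Z_v:=\gamma_v(\bm E_v).
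\]
The target is $\rho:=w\gamma_\rf$ for a measurable $w:\bm E_\rf\to[0,\infty)$, and its normalizing constant is $Z:=\rho(\bm E_\rf)$. Targets attached to other nodes are covered by passing to subtrees. We make one assumption throughout.

\begin{assumption}\label{ass}
The constants $Z$ and $(\mathcal Z_v)_{v\in\T}$ are finite and positive.
\end{assumption}

Set $\mu:=\rho/Z$, $\pi_v:=\gamma_v/\mathcal Z_v$ and $\pi_A:=\prod_{v\in A}\pi_v$. For $\varphi$ in $L^1(\mu)$, let $f_A\varphi$ be the density, with respect to $\pi_A$, of the $\bm E_A$-marginal of the signed measure $\varphi\mu$; an explicit formula is given in~\eqref{eq:fA}. Our conditions concern the \emph{marginal weights}
\[
g_A:=f_A1=\frac{d\mu^A}{d\pi_A},\qquad A\in\An,
\]
where $\mu^A$ is the $\bm E_A$-marginal of $\mu$.

\paragraph{Notation.} Functions on $\bm E_A$ are also regarded as functions on $\bm E_\rf$. We write $\nu(f;S)$ for the integral of $f$ over $S$ with respect to $\nu$, and $\Rightarrow$ for convergence in distribution. Test functions are measurable, and normal laws may have zero variance.

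\subsection{The algorithm}

We use $N_v$ particles at node $v$. These numbers are functions of an integer $N\to\infty$ and satisfy $\min_vN_v=N$. The algorithm of~\cite{KCJ} is the case $N_v=N$ for all $v$. Nodes are visited in an order in which children precede their parents, and two steps are performed at node $v$.
\begin{enumerate}
\item \emph{Correct:} form $\pi^N_{\Ch_v}:=\prod_{c\in\Ch_v}\pi_c^N$ and compute $z_v:=\pi^N_{\Ch_v}(w_{v_-})$.
\item \emph{Resample and mutate:} draw $N_v$ particles independently from $(z_v^{-1}w_{v_-}\pi^N_{\Ch_v})\times K_v$, and let $\pi_v^N$ be their empirical distribution.
\end{enumerate}
At a leaf, $z_v=1$ and the particles are drawn from $K_v$. The estimators are
\[
\rho^N(\varphi):=\Big(\prod_{v\in\T}z_v\Big)\pi_\rf^N(w\varphi),\qquad Z^N:=\rho^N(1),\qquad \mu^N(\varphi):=\frac{\rho^N(\varphi)}{Z^N}.
\]
If some $z_v$ vanishes, the algorithm halts and $\rho^N:=0$. If $Z^N=0$, we set $\mu^N:=0$.

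\section{Theoretical characterization}\label{sec:theory}

Our main result allows the numbers of particles to grow as different powers of $N$. For the standard algorithm, take $\beta_v=1$ for all $v$, so that $\beta_A=|A|$.

\begin{theorem}[Central limit theorem]\label{thm:clt}
Let $N_v=\lceil N^{\beta_v}\rceil$, where $\min_v\beta_v=1$, and set
\[
\beta_A:=\sum_{v\in A}\beta_v,\qquad p_A:=\frac{2\beta_A}{2\beta_A-1}.
\]
The following are equivalent.
\begin{enumerate}
\item[(a)] $N^{1/2}(Z^N-Z)$ converges in distribution to a centred normal law.
\item[(b)] For every bounded $\varphi$, so does $N^{1/2}(\rho^N(\varphi)-\rho(\varphi))$.
\item[(c)] For every bounded $\varphi$, so does $N^{1/2}(\mu^N(\varphi)-\mu(\varphi))$.
\item[(d)] For every $A$ in $\An$,
\begin{equation}\label{eq:cond}
\begin{cases}
\pi_A(g_A^2)<\infty&\text{if }\beta_A=1,\\[2pt]
\lim_{t\to\infty}t^{p_A}\pi_A(g_A>t)=0&\text{if }\beta_A>1.
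\end{cases}
\end{equation}
\end{enumerate}
When they hold, the limiting variances in (b) and (c) are
\begin{equation}\label{eq:variances}
\sigma_\rho^2(\varphi)=Z^2\sum_{v:\beta_v=1}\Var_{\pi_v}(f_v\varphi),\qquad
\sigma_\mu^2(\varphi)=\sum_{v:\beta_v=1}\pi_v\big((f_v[\varphi-\mu(\varphi)])^2\big).
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

For the standard algorithm, \eqref{eq:variances} agrees with~\cite[Theorem~6]{KCJ}, where $Zf_v\varphi$ is written $\mathcal Z_v\Gamma_{v,\rf}[w\varphi]$. Bounded weights make every $g_A$ bounded, so that theorem is a special case of ours. The first line of~\eqref{eq:cond} says that $\sigma^2_\rho(1)<\infty$. The second asks for tail exponent $4/3$ for pairs of nodes, $6/5$ for triples, and so on. Nothing is required of the individual weights $w_{v_-}$ beyond Assumption~\ref{ass}, and $Z^N$ need not have finite variance.

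For other normalizations, the marginal weights are combined into one function on $\bm E_\rf$:
\[
Y_N:=\sum_{A\in\An}\frac{g_A}{N_A},\qquad\text{where } N_A:=\prod_{v\in A}N_v.
\]
In the next two theorems the $N_v$ need not be powers of $N$.

\begin{theorem}[Lindeberg--Feller theorem]\label{thm:lf}
Let $\sigma\geq0$ and let $a_N>0$ satisfy $\liminf_NNa_N^2>0$. Then $(Z^N/Z-1)/a_N\Rightarrow\Nor(0,\sigma^2)$ if and only if
\begin{gather}
a_N^{-1}\mu(Y_N>\eta a_N)\to0\quad\text{for every }\eta>0,\label{eq:L1}\\
a_N^{-2}\Big[\mu(Y_N;Y_N\leq a_N)-\sum_{v\in\T}N_v^{-1}\Big]\to\sigma^2.\label{eq:L2}
\end{gather}
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

The same function determines the size of the error whether or not the limit is normal. Let $\eps_N$ be the unique positive solution of
\begin{equation}\label{eq:eps}
\mu(Y_N\wedge\eps_N)=\eps_N^2.
\end{equation}

\begin{theorem}[Rate of convergence]\label{thm:rate}
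We have $\eps_N\to0$. For every bounded $\varphi$, both $\rho^N(\varphi)-\rho(\varphi)$ and $\mu^N(\varphi)-\mu(\varphi)$ are $O_P(\eps_N)$. Conversely, if $\liminf_NNa_N^2>0$ and $Z^N-Z=O_P(a_N)$, then $\eps_N=O(a_N)$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

\begin{remark}[Unbounded test functions]
The particles do not depend on $w$. If $\varphi\geq0$ and $0<\rho(\varphi)<\infty$, then $\rho^N(\varphi)$ is the normalizing constant estimate for the target $\varphi\rho$. The theorems therefore give necessary and sufficient conditions for each such $\rho^N(\varphi)$ separately. For signed $\varphi$ in $L^1(\mu)$, both CLTs hold with the variances~\eqref{eq:variances} provided that the target $(1+|\varphi|)\rho$ satisfies (d). To see this, apply (b) for that target to $\varphi/(1+|\varphi|)$ and $(\varphi-\mu(\varphi))/(1+|\varphi|)$.
\end{remark}

\subsection{Methods of proof}

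The proof in~\cite{KCJ} follows the algorithm step by step and needs $N^{-1/2}$ error bounds at every node. Under Assumption~\ref{ass} no such bounds are available. We compare the algorithm instead with a system in which each tuple of particles has a Poisson number of offspring and weights are never normalized.

In the Poisson system, every cumulant of the estimator is an explicit sum over connected diagrams, and the terms are non-negative when $\varphi\geq0$ (Appendix~\ref{app:poisson}). Upper bounds on these sums give the sufficiency of~\eqref{eq:L1}--\eqref{eq:L2}. For necessity, we truncate the estimator at a large multiple of $a_N$. Positivity traps the truncated estimators between the untruncated one and a variable with bounded moments. A centred normal limit then forces both the lost mass and the third cumulant to vanish. Since the terms of the third cumulant cannot cancel, \eqref{eq:L1} follows (Appendix~\ref{app:normal}).

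To return to DaC-SMC, we stop the Poisson process at node $v$ at its $N_v$th arrival. This reproduces the algorithm exactly, and the two estimators differ by a product of Gamma variables independent of the particles. The stopping times may converge to one slowly, but a maximal inequality shows that no rate is needed (Appendix~\ref{app:coupling}). Independence allows the Gamma factor to be divided out of characteristic functions, so limit theorems transfer in both directions.

\subsection{Models with finite asymptotic variance}

In this section $N_v=N$ for all $v$. The CLT can fail even for the choices shown in~\cite[Section~4.2]{KCJ} to minimize the asymptotic variance of $Z^N$.

\begin{example}
Let the root have two leaves as children, each sampled uniformly on the circle $\mathbb R/\mathbb Z$, and let $E_\rf$ be a point. Fix $0<\theta<1$ and take $w=1$ and $w_{\rf_-}(x,y)=(1-\theta)\langle x-y\rangle^{-\theta}$, where $\langle\cdot\rangle$ is the representative in $(0,1]$. Every $\pi_v$ is the corresponding marginal of $\mu$, so $g_v=1$ and $\sigma_\rho^2(1)=0$. For the pair $A$ of leaves, $\pi_A(g_A>t)\asymp t^{-1/\theta}$. Hence (a)--(c) hold if and only if $\theta<3/4$. For $\theta>3/4$, solving~\eqref{eq:eps} gives $\eps_N\asymp N^{-2(1-\theta)}$.
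\end{example}

Nor is it enough to examine the sets of siblings that the algorithm merges.

\begin{theorem}[No condition is redundant]\label{thm:indep}
For every tree and every $A$ in $\An$, there is a model satisfying Assumption~\ref{ass} in which~\eqref{eq:cond} fails for $A$ and holds for every other antichain.
\end{theorem}
\begin{proof}See Appendix~\ref{app:indep}.\end{proof}

For Gaussian models, on the other hand, a finite variance does suffice.

\begin{corollary}
Suppose that $\mu$ and all $\pi_v$ are non-degenerate Gaussian laws, and let $\Sigma_A$ and $S_A$ be the covariance matrices of $\mu^A$ and $\pi_A$. Then (a)--(c) hold if and only if $\Sigma_v\prec2S_v$ for every node $v$, that is, if and only if $\sigma_\rho^2(1)<\infty$.
\end{corollary}
\begin{proof}
For $p>1$, the Gaussian integral $\pi_A(g_A^p)$ is finite exactly when $p\Sigma_A^{-1}\succ(p-1)S_A^{-1}$. For $p=p_A$ this reads $\Sigma_A\prec2|A|S_A$. Single nodes give the necessity. Conversely, the Cauchy--Schwarz inequality gives $\Sigma_A\preceq|A|\operatorname{diag}(\Sigma_v)_{v\in A}\prec2|A|S_A$. Thus $g_A\in L^{p_A}(\pi_A)$, which implies~\eqref{eq:cond}.
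\end{proof}

\subsection{Lightweight mixture resampling}

Weighting all tuples at node $v$ costs $N^{|\Ch_v|}$ evaluations. Lightweight mixture resampling~\cite{Lindsten,CJ} weights only some of them. We consider the version with $N$ particles per node in which each non-leaf node draws $\lceil N^\beta\rceil$ tuples uniformly with replacement, where $\beta>1$, and uses their empirical distribution in place of $\pi^N_{\Ch_v}$. For $A$ in $\An$ and a possibly empty set $D\subseteq A$ of non-leaf nodes, let $A^D$ be obtained from $A$ by replacing each node of $D$ with its children.

\begin{corollary}\label{cor:light}
For this algorithm, each of (a)--(c) holds if and only if $\pi_v(g_v^2)<\infty$ for all $v$ and
\[
t^{2b/(2b-1)}\pi_{A^D}(g_{A^D}>t)\to0\qquad\text{whenever } b:=|A|+(\beta-1)|D|>1.
\]
The asymptotic variances are then given by the same expressions as for the full algorithm.
\end{corollary}
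\begin{proof}
Between each non-leaf node $v$ and its children, insert a node $v'$ with a one-point space, weight one and $\beta_{v'}=\beta$. DaC-SMC on the enlarged tree is the algorithm just described, and $\pi_{v'}=\pi_{\Ch_v}$. An antichain of the enlarged tree arises from a pair $(A,D)$ by replacing each $v\in D$ with $v'$. Its marginal weight is $g_{A^D}$ and its exponents sum to $b$. The new nodes do not contribute to~\eqref{eq:variances}.
\end{proof}

In particular, if every $g_A$ is square-integrable, then any $\beta>1$ attains the asymptotic variance of the full algorithm, whatever the degree of the tree.

\section{Discussion}\label{sec:discussion}

The asymptotic variance of DaC-SMC is a sum over nodes, but the validity of the CLT depends on all antichains. In practice this means that matching the marginals of the target at each node is not enough: strong dependence between branches must also be controlled.

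Our results concern a fixed tree and multinomial resampling, and they give no rate in the CLT. They do not describe fluctuations smaller than $N^{-1/2}$, which occur when the variance in Theorem~\ref{thm:clt} is zero. For a single test function that changes sign, cancellations can weaken the required conditions, and there we prove only sufficiency.

\appendix

\section{Notation for the proofs}\label{app:notation}

Multiplying a weight function by a constant leaves the particles unchanged and rescales $\rho$ and $\rho^N$ equally. We therefore assume that $Z=1$ and $\mathcal Z_v=1$ for all $v$, so that $\rho=\mu$ and $\gamma_v=\pi_v$. With $Q_v:=w_{v_-}K_v$, we use the versions
\begin{equation}\label{eq:fA}
f_A\varphi(\bm x_A)=\int(w\varphi)(\bm x_\rf)\prod_{v\notin\T_A}Q_v(\bm x_{\Ch_v},dx_v).
\end{equation}
In particular $f_\emptyset\varphi=\mu(\varphi)$. Put $N_\emptyset:=1$, $\lambda_v:=N_v/N_{\Ch_v}$ and $J:=|\An|$. For every antichain $A$, telescoping gives
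\begin{equation}\label{eq:telescope}
\prod_{v\notin\T_A}\lambda_v=N_\rf/N_A.
\end{equation}
Constants $C$ depend only on $\T$, and constants $C_n$ only on $\T$ and $n$. We write $\kappa_n$ for the $n$th cumulant and $\kappa$ for a joint cumulant. We drop the index $N$ from $Y_N$, $a_N$ and $\eps_N$. All limit statements apply equally along subsequences.

Let $\psi(y):=\mu(Y\wedge y)$. This function is continuous and non-decreasing, and $\psi(y)/y$ is non-increasing. Since $0<Y<\infty$ $\mu$-almost everywhere, $\psi(y)/y^2$ decreases strictly from $\infty$ to $0$. So~\eqref{eq:eps} has a unique solution, and
\begin{equation}\label{eq:compare}
\psi(a)/a^2\ \text{ lies between }\ \eps/a\ \text{ and }\ (\eps/a)^2\qquad\text{for all }a>0.
\end{equation}
As $\psi(y)\leq y$, we have $\eps\leq1$, and hence $\eps^2\leq\mu(Y\wedge1)$. The right-hand side tends to zero by dominated convergence. Next, choose $v$ with $N_v=N$. Since $\mu(g_v<1/2)\leq1/2$, we have $\eps^2\geq\frac12\min\{1/(2N),\eps\}$. Altogether,
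\begin{equation}\label{eq:epsbounds}
\tfrac12N^{-1/2}\leq\eps\to0.
\end{equation}

\section{The Poisson system and its cumulants}\label{app:poisson}

We construct a countable set of labelled \emph{individuals} at each node, children first. Consider a tuple made of one individual from each child of $v$, with joint position $\bm x_{\Ch_v}$; a leaf has a single, empty, tuple. To each tuple attach an independent Poisson process on $(0,\infty)\times E_v$ with intensity
\[
\lambda_v\,ds\,Q_v(\bm x_{\Ch_v},dx_v).
\]
Each point $(s,x_v)$ of this process is an individual at $v$. It has \emph{arrival time} $s$ and \emph{position} $(\bm x_{\Ch_v},x_v)$, and the members of the tuple are its parents. Tracing parents back, an individual at $v$ has exactly one \emph{forebear} at each $u\in\T_v$, counting itself at $v$.

For $\bm t\in(0,\infty)^\T$, an individual at $v$ is \emph{$\bm t$-alive} if, for every $u\in\T_v$, its forebear at $u$ has arrival time at most $t_u$. Almost surely there are finitely many such individuals. Define
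\[
R_{\bm t}(\varphi):=\frac1{N_\rf\prod_vt_v}\sum_i(w\varphi)(\bm x^i),
\]
where $i$ runs over the $\bm t$-alive individuals at the root and $\bm x^i$ is the position of $i$. When all $t_v=1$, we write $R$ and say \emph{alive}.

The construction and the next lemma make sense for arbitrary real $N_v>0$. Passing from $R$ to $R_{\bm t}$ amounts to replacing $\lambda_v$ by $t_v\lambda_v$, that is, to replacing
\begin{equation}\label{eq:rescale}
N_A\quad\text{by}\quad N_A\prod_{u\in\T_A}t_u.
\end{equation}

By induction, the positions of the alive individuals at $v$ have mean measure $N_v\pi_v$. Disjoint subtrees are independent, so for $A\in\An$ and measurable $S\subseteq\bm E_A$,
\begin{equation}\label{eq:mean}
\E\,\#\{A\text{-tuples of alive individuals with joint position in }S\}=N_A\pi_A(S).
\end{equation}
In particular, $\E R_{\bm t}(\varphi)=\mu(\varphi)$ for bounded $\varphi$.

\begin{lemma}[Cumulants]\label{lem:cum}
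Let $y>0$ and $V:=\mu(Y;Y\leq y)$. Suppose that $\varphi,\varphi_1,\varphi_2,\varphi_3$ take values in $[-1,1]$ and vanish on $\{Y>y\}$. Then $R(\varphi)$ has moments of all orders, and:
\begin{enumerate}
\item[(i)] $\Var R(\varphi)=\sum_{A\in\An}\pi_A((f_A\varphi)^2)/N_A\leq V$.
\item[(ii)] $|\kappa_n(R(\varphi))|\leq C_ny^{n-2}V$ for all $n\geq2$.
\item[(iii)] If $\varphi\geq0$, then $\kappa_3(R(\varphi))\geq\sum_{A\in\An}\pi_A((f_A\varphi)^3)/N_A^2$.
\item[(iv)] If $\varphi_1$ also vanishes on $\{Y>y'\}$, then $|\kappa(R(\varphi_1),R(\varphi_2),R(\varphi_3))|\leq Cy'(y'+V)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Diagrams.} Let $\varphi_1,\dots,\varphi_n$ be functions of the stated type. A \emph{diagram} is a family $\Pa=(\Pa_v)_{v\in\T}$ of partitions of $\{1,\dots,n\}$ such that $\Pa_v$ refines $\Pa_c$ whenever $c\in\Ch_v$. Attach a variable $x_v^b\in E_v$ to each block $b\in\Pa_v$. Let $\bm x^j\in\bm E_\rf$ be the point whose coordinate at $v$ is the variable of the block of $\Pa_v$ containing $j$. The point $\bm x^j_{\Ch_v}$ is the same for all $j$ in a block $b\in\Pa_v$, and we call it $\bm x^b_{\Ch_v}$. Set
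\[
I_\Pa:=N_\rf^{-n}\int\prod_{j=1}^n(w\varphi_j)(\bm x^j)\prod_{v\in\T}\prod_{b\in\Pa_v}\lambda_vQ_v(\bm x^b_{\Ch_v},dx_v^b).
\]
We claim that
\begin{equation}\label{eq:moment}
\E\prod_{j=1}^nR(\varphi_j)=\sum_\Pa I_\Pa.
\end{equation}
It suffices to consider non-negative functions, because the bounds below give absolute convergence. Expand the product as a sum over $n$-tuples of alive individuals at the root. Group the tuples by the diagram in which two indices share a block of $\Pa_v$ exactly when they have the same forebear at $v$.

We use the fact that, for a Poisson process with intensity $\nu$, the expected sum of a non-negative function over $k$-tuples of distinct points is its integral against $\nu^{\otimes k}$~\cite[Chapter~4]{LastPenrose}. Condition on the individuals at all nodes other than $v$ and its ancestors. The alive individuals at $v$, each marked by its tuple of parents, then form a Poisson process. So a sum over distinct individuals indexed by the blocks of $\Pa_v$ becomes, in expectation, a sum over one tuple of parents per block, integrated against $\prod_{b\in\Pa_v}\lambda_vQ_v$. Choosing the parents at $c\in\Ch_v$ with coincidence pattern $\Pa_c$ is the same as choosing distinct individuals at $c$ indexed by the blocks of $\Pa_c$. Repeating this from the root to the leaves shows that the group with diagram $\Pa$ has expectation $I_\Pa$. This proves~\eqref{eq:moment}.

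Say that two indices are \emph{linked} if they share a block at some node, and call a diagram \emph{connected} if the graph of links is connected. A diagram is the same thing as a partition of the indices together with a connected diagram on each part, and $I_\Pa$ factorizes over the parts. By the moment--cumulant relation,
\begin{equation}\label{eq:cumulant}
\kappa(R(\varphi_1),\dots,R(\varphi_n))=\sum_{\Pa\text{ connected}}I_\Pa.
\end{equation}

\emph{Deleting an index.} Fix $j$. The set of nodes at which $\{j\}$ is not a block is closed under taking children, so it equals $\T_A$ for an antichain $A$. This antichain is non-empty if $j$ is linked to another index. The variables $x_v^{\{j\}}$, $v\notin\T_A$, occur only in $(w\varphi_j)(\bm x^j)$ and in the kernels of the blocks $\{j\}$. Integrate them out. By~\eqref{eq:fA} and~\eqref{eq:telescope}, what remains is the integral for the diagram with $j$ deleted, with the extra factor
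\begin{equation}\label{eq:factor}
f_A\varphi_j(\bm x^j_A)/N_A
\end{equation}
in the integrand. If $A\neq\emptyset$, then $\varphi_j$ vanishes wherever $g_A>yN_A$, so that
\begin{equation}\label{eq:factorbound}
f_A|\varphi_j|/N_A\leq (g_A/N_A)\ind\{g_A\leq yN_A\}\leq y.
\end{equation}

\emph{The four claims.} Connected diagrams on two indices correspond to the antichains $A\in\An$. By~\eqref{eq:factor}, their values are $\mu(\varphi_1f_A\varphi_2)/N_A=\pi_A(f_A\varphi_1f_A\varphi_2)/N_A$. The absolute values sum to at most $\mu(|\varphi_1|Y)\leq V$, which gives (i).

A connected graph has a vertex whose removal leaves it connected. Replace $\varphi$ by $|\varphi|$, delete $n-2$ such indices in turn, and apply~\eqref{eq:factorbound} each time. This gives $|I_\Pa|\leq y^{n-2}V$ for connected $\Pa$, and hence (ii). It also shows that every $I_\Pa$ converges absolutely.

If $\varphi\geq0$, all terms of~\eqref{eq:cumulant} are non-negative. For (iii), keep only the diagrams with the single block $\{1,2,3\}$ on some $\T_A$ and singletons elsewhere, and evaluate them using~\eqref{eq:factor}.

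For (iv), take a connected diagram on three indices. If $2$ and $3$ are linked, deleting $1$ gives $|I_\Pa|\leq y'V$. Otherwise $2$ and $3$ are each linked only to $1$. Deleting them produces two factors, each bounded by $g_A(\bm x^1_A)/N_A\leq Y(\bm x^1)$ for some $A$. Thus $|I_\Pa|\leq\mu(|\varphi_1|Y^2)\leq (y')^2$.
\end{proof}

\section{Normal limits for the Poisson system}\label{app:normal}

Given a positive sequence $a=a_N$ and a level $L>0$, write
\begin{gather*}
\chi_L:=\ind\{Y\leq La\},\qquad m_L:=\frac{\mu(Y>La)}a,\qquad q_L:=\frac{\mu(Y\chi_L)}{a^2},\\
X:=\frac{R(1)-1}a,\qquad X_L:=\frac{R(\chi_L)-\mu(\chi_L)}a.
\end{gather*}
Condition~\eqref{eq:L1} says that $m_\eta\to0$ for each $\eta>0$. Note also that $\psi(a)/a^2=q_1+m_1$.

\begin{lemma}[Sufficiency]\label{lem:suff}
Suppose that~\eqref{eq:L1} holds and that $q_1$ is bounded. Choose $\eta_N\in(0,1]$ tending to zero so slowly that $m_{\eta_N}\to0$, and let $\chi:=\chi_{\eta_N}$. If $|\varphi|\leq1$ and $a^{-2}\Var R(\varphi\chi)\to s^2$, then
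\[
(R(\varphi)-\mu(\varphi))/a\Rightarrow\Nor(0,s^2).
\]
Moreover, $a^{-2}\Var R(\chi)-q_1\to0$.
\end{lemma}
\begin{proof}
Replacing $\varphi$ by $\varphi\chi$ changes the normalized error by at most $2m_{\eta_N}$ in $L^1$. After this replacement, its $n$th cumulant is at most $C_n\eta_N^{n-2}q_1$ in absolute value, by Lemma~\ref{lem:cum}(ii). This tends to zero for $n\geq3$, and the method of moments gives the limit.

For the last claim, Lemma~\ref{lem:cum}(i) and~\eqref{eq:factorbound} give
\[
0\leq\mu(Y\chi)-\Var R(\chi)=\sum_{A\in\An}\frac{\pi_A\big(f_A\chi\cdot f_A[1-\chi]\big)}{N_A}\leq J\eta_Na^2m_{\eta_N}.
\]
In addition, $0\leq q_1-q_{\eta_N}\leq m_{\eta_N}$.
\end{proof}

The perturbation $W$ in the next lemma is zero except when we treat the normalized estimator.

\begin{lemma}[Necessity]\label{lem:nec}
Suppose that $\psi(a)\leq Ba^2$ for all $N$, where $B$ is a constant. Let $W=W_N$ be centred random variables with bounded fourth moments such that $\kappa_3(X_L+W)-\kappa_3(X_L)\to0$ for each integer $L\geq1$. If $X+W$ converges in distribution to a centred normal law, then~\eqref{eq:L1} holds.
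\end{lemma}
\begin{proof}
We have $m_\theta\leq B/(\theta\wedge1)$ for $\theta>0$, and $q_L\leq LB$ for $L\geq1$. By Lemma~\ref{lem:cum}(ii), the fourth moment of each $X_L$ is bounded in $N$. Also,
\begin{equation}\label{eq:rare}
N_A\pi_A(g_A>\theta aN_A)\leq\frac{\mu(g_A>\theta aN_A)}{\theta a}\leq\frac{m_\theta}\theta\leq\frac B{\theta(\theta\wedge1)}.
\end{equation}

The difference
\[
X-(X_L-m_L)=R(1-\chi_L)/a
\]
is non-negative and non-increasing in $L$. If it is non-zero, some alive individual at the root has $Y>La$. For some $A$, its forebears at $A$ then form a tuple with $g_A>LaN_A/J$. By~\eqref{eq:mean} and~\eqref{eq:rare}, this has probability at most $J^2B/L$ when $L\geq J$.

Every subsequence has a further subsequence along which each $m_L$, $L\in\mathbb N$, tends to a limit $\bar m_L$, and
\[
\big(X+W,(X_L+W)_{L\in\mathbb N}\big)\Rightarrow\big(\xi,(\xi_L)_{L\in\mathbb N}\big).
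\]
It suffices to prove~\eqref{eq:L1} along it. The variable $\xi$ is centred and normal. The bounds on fourth moments give $\E\xi_L^4<\infty$, $\E\xi_L=0$ and $\kappa_3(X_L)\to\kappa_3(\xi_L)$. By the portmanteau theorem, for $L\geq J$,
\[
\xi_1-\bar m_1\leq\xi_L-\bar m_L\leq\xi\quad\text{almost surely},\qquad \mathbb P(\xi_L-\bar m_L\neq\xi)\leq J^2B/L.
\]
Dominated convergence shows that $\E|\xi_L-\bar m_L-\xi|^3\to0$ as $L\to\infty$. Taking means and third cumulants,
\begin{equation}\label{eq:vanish}
\bar m_L\to0\quad\text{and}\quad\kappa_3(\xi_L)\to0\qquad\text{as }L\to\infty.
\end{equation}

Now fix $0<\eta\leq1$. H\"older's inequality, Lemma~\ref{lem:cum}(iii) and~\eqref{eq:rare} give
\begin{align*}
a(m_\eta-m_L)=\mu(\chi_L;Y>\eta a)&\leq\sum_{A\in\An}\pi_A\big(f_A\chi_L;\,g_A>\eta aN_A/J\big)\\
&\leq\sum_{A\in\An}\big(N_A^2a^3\kappa_3(X_L)\big)^{1/3}\Big(\frac{J^2B}{\eta^2N_A}\Big)^{2/3}.
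\end{align*}
The powers of $N_A$ cancel. Therefore
\[
\limsup_N m_\eta\leq\bar m_L+J(J^2B/\eta^2)^{2/3}\kappa_3(\xi_L)^{1/3},
\]
and the right-hand side tends to zero as $L\to\infty$ by~\eqref{eq:vanish}.
\end{proof}

\begin{lemma}[Scale of the error]\label{lem:scale}
If $|\varphi|\leq1$, then $\E|R(\varphi)-\mu(\varphi)|\leq3\eps$. There is no subsequence along which $R(1)-1=o_P(\eps)$.
\end{lemma}
\begin{proof}
Take $a=\eps$, so that $q_1+m_1=1$. Splitting $\varphi$ into $\varphi\chi_1$ and $\varphi(1-\chi_1)$ bounds the mean absolute error by $\eps(\sqrt{q_1}+2m_1)\leq3\eps$.

Suppose that $X\to0$ in probability along a subsequence. Lemma~\ref{lem:nec}, with limit $\Nor(0,0)$, gives~\eqref{eq:L1}, so $q_1\to1$. Lemma~\ref{lem:suff} then gives $X\Rightarrow\Nor(0,1)$, a contradiction.
\end{proof}

\section{Coupling the algorithm with the Poisson system}\label{app:coupling}

\begin{lemma}[Coupling]\label{lem:coupling}
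The algorithm, the Poisson system and a random variable $G$ can be constructed jointly so that $G$ is independent of $\rho^N$,
\begin{equation}\label{eq:G}
\Big(\sum_{v\in\T}N_v^{-1}\Big)^{-1/2}(G-1)\Rightarrow\Nor(0,1),
\end{equation}
and, for every bounded $\varphi$,
\begin{equation}\label{eq:coupling}
R(\varphi)-\mu(\varphi)=[\rho^N(\varphi)-\mu(\varphi)]-\mu(\varphi)(G-1)+o_P(\eps).
\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1: embedding.} We select $N_v$ individuals at each node, visiting the nodes in the algorithm's order. Suppose that this has been done at the nodes before $v$. Let $z_v$ be the average of $w_{v_-}$ over the $N_{\Ch_v}$ tuples of selected individuals, and suppose that $z_v>0$. Superpose the Poisson processes attached to these tuples. Arrivals occur at rate $\lambda_vN_{\Ch_v}z_v=N_vz_v$. Their positions are independent of the arrival times, and are independent draws from the law used in the second step of the algorithm. Select the first $N_v$ arrivals, let $\tau_v$ be the time of the last of them, and set $G_v:=\tau_vz_v$.

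Given everything at earlier nodes, $G_v$ has the Gamma law with shape and rate $N_v$ and is independent of the new positions. The conditional law of those positions depends only on the positions selected earlier. If $z_v=0$, we halt, and for $v$ and every later node $u$ we set $\tau_u:=\infty$ and draw $G_u$ independently from its Gamma law.

It follows that the selected positions are distributed as the particles of the algorithm, and that the $G_v$ are independent of each other and of the particles. Let $G:=\prod_vG_v$. Each $G_v$ is distributed as the mean of $N_v$ standard exponential variables, which gives~\eqref{eq:G}. If we never halt, the selected individuals are exactly the $\bm\tau$-alive ones. Since $\prod_vz_v=G/\prod_v\tau_v$, we then have
\begin{equation}\label{eq:exact}
\rho^N(\varphi)=G\,R_{\bm\tau}(\varphi).
\end{equation}

\emph{Step 2: each $\tau_v$ tends to one in probability.} Let $H_v(\bm t)$ be the number of $\bm t$-alive individuals at $v$. It is non-decreasing in $\bm t$. For fixed $\bm t$,
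\[
H_v(\bm t)/N_v\to\prod_{u\in\T_v}t_u\quad\text{in probability}.
\]
Indeed, this is the first claim of Lemma~\ref{lem:scale}, together with $\eps\to0$, applied to the tree $\T_v$, the target $\pi_v$ and the rescaled numbers~\eqref{eq:rescale}. Neither fact requires the numbers of particles to be integers.

Assume the claim for the nodes before $v$. Given $0<\delta<1$, choose $0<\delta'<1$ with
\[
(1-\delta)(1+\delta')^{|\T|}<1<(1+\delta)(1-\delta')^{|\T|}.
\]
With probability tending to one, $|\tau_u-1|\leq\delta'$ for all earlier $u$. By the monotonicity and convergence of $H_v$, with probability tending to one the selected tuples produce fewer than $N_v$ arrivals by time $1-\delta$ and more than $N_v$ by time $1+\delta$. On this event $z_v>0$ and $|\tau_v-1|\leq\delta$.

\emph{Step 3: a maximal inequality.} For $0<\delta\leq1/2$, let $\mathcal I:=[1-\delta,1+\delta]^\T$. We show that, for $0\leq\varphi\leq1$,
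\begin{equation}\label{eq:maximal}
\E\sup_{\bm t\in\mathcal I}|R_{\bm t}(\varphi)-R(\varphi)|\leq C\delta^{1/2}\eps.
\end{equation}
Let $\bm t^\pm$ be the points with all coordinates equal to $1\pm\delta$. Split $\varphi$ into $\varphi':=\varphi\ind\{Y>\eps\}$ and $\varphi'':=\varphi\ind\{Y\leq\eps\}$.

The quantity $R_{\bm t}(\varphi')\prod_vt_v$ is non-decreasing in $\bm t$. With $r:=[(1+\delta)/(1-\delta)]^{|\T|}$, it follows that
\[
r^{-1}R_{\bm t^-}(\varphi')\leq R_{\bm t}(\varphi')\leq rR_{\bm t^+}(\varphi')\qquad\text{for all }\bm t\in\mathcal I.
\]
The expected oscillation of $R_{\bm t}(\varphi')$ over $\mathcal I$ is therefore at most $(r-r^{-1})\mu(Y>\eps)\leq C\delta\eps$.

For $\varphi''$, let $\mathcal G$ be generated by the positions and parentage of the $\bm t^+$-alive individuals, listing those produced by each tuple in random order. Offspring intensities do not depend on arrival times. So, given $\mathcal G$, the arrival times of these individuals are independent and uniform on $(0,1+\delta)$. For $\bm t\in\mathcal I$,
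\[
R_{\bm t}(\varphi'')=\frac1{N_\rf}\sum_i(w\varphi'')(\bm x^i)\prod_{v\in\T}\frac{\ind\{s_v(i)\leq t_v\}}{t_v},
\]
where $i$ runs over the $\bm t^+$-alive individuals at the root and $s_v(i)$ is the arrival time of the forebear of $i$ at $v$.

If $s$ is uniform on $(0,1+\delta)$, then $\ind\{s\leq t\}/t$ is a martingale as $t$ decreases from $1+\delta$. Each product above contains exactly one such factor from each node. Hence $\E[R_{\bm t}(\varphi'')\mid\mathcal G]=R_{\bm t^+}(\varphi'')$. Moreover, given $\mathcal G$ and the arrival times at all nodes other than $v$, the difference $\Delta_{\bm t}:=R_{\bm t}(\varphi'')-R_{\bm t^+}(\varphi'')$ is a martingale as $t_v$ decreases. The supremum of $|\Delta_{\bm t}|$ over any of the other coordinates is then a submartingale. Applying Doob's $L^2$ inequality to one coordinate at a time,
\[
\E\sup_{\bm t\in\mathcal I}\Delta_{\bm t}^2\leq4^{|\T|}\E\Delta_{\bm t^-}^2=4^{|\T|}\big[\Var R_{\bm t^-}(\varphi'')-\Var R_{\bm t^+}(\varphi'')\big].
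\]
By Lemma~\ref{lem:cum}(i) and~\eqref{eq:rescale}, the bracket equals
\[
\sum_{A\in\An}\big[(1-\delta)^{-|\T_A|}-(1+\delta)^{-|\T_A|}\big]\frac{\pi_A((f_A\varphi'')^2)}{N_A}\leq C\delta\,\mu(Y;Y\leq\eps)\leq C\delta\eps^2.
\]
This proves~\eqref{eq:maximal}.

\emph{Step 4: conclusion.} By Step 2, $\mathbb P(\bm\tau\in\mathcal I)\to1$ for each $\delta$. Markov's inequality and~\eqref{eq:maximal}, with $\delta$ arbitrarily small, give $R_{\bm\tau}(\varphi)=R(\varphi)+o_P(\eps)$. By linearity this holds for all bounded $\varphi$. So~\eqref{eq:exact} gives $\rho^N(\varphi)=GR(\varphi)+o_P(\eps)$. Finally, $(G-1)(R(\varphi)-\mu(\varphi))=o_P(\eps)$ by Lemma~\ref{lem:scale}, and~\eqref{eq:coupling} follows.
\end{proof}

\section{Proofs of Theorems~\ref{thm:clt},~\ref{thm:lf} and~\ref{thm:rate}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
By~\eqref{eq:epsbounds} and~\eqref{eq:G}, $\eps\to0$ and $G-1=O_P(N^{-1/2})=O_P(\eps)$. Lemmas~\ref{lem:scale} and~\ref{lem:coupling} now give $\rho^N(\varphi)-\mu(\varphi)=O_P(\eps)$. In particular $Z^N\to1$ in probability. The claim for $\mu^N$ follows from
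\begin{equation}\label{eq:ratio}
\mu^N(\varphi)-\mu(\varphi)=\rho^N(\varphi-\mu(\varphi))/Z^N\qquad\text{on }\{Z^N>0\}.
\end{equation}

For the converse, suppose that $a=o(\eps)$ along a subsequence. Both $Z^N-1$ and $G-1$ are $O_P(a)$, so~\eqref{eq:coupling} gives $R(1)-1=o_P(\eps)$ along it. This contradicts Lemma~\ref{lem:scale}.
\end{proof}

The next two proofs use the following consequence of Lemma~\ref{lem:coupling}. Suppose that $\eps=O(a)$ and $a^{-2}\sum_vN_v^{-1}\to h$. Because $G$ and $\rho^N$ are independent, for bounded $\varphi$ and real $\theta$,
\begin{equation}\label{eq:transfer}
\E e^{i\theta(R(\varphi)-\mu(\varphi))/a}=e^{-h\mu(\varphi)^2\theta^2/2}\,\E e^{i\theta(\rho^N(\varphi)-\mu(\varphi))/a}+o(1).
\end{equation}
Thus one of the two normalized errors has a centred normal limit if and only if the other does. The limiting variance for $R$ exceeds that for $\rho^N$ by $h\mu(\varphi)^2$.

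\begin{proof}[Proof of Theorem~\ref{thm:lf}]
Either side of the equivalence implies $\eps=O(a)$. For the convergence in distribution this is Theorem~\ref{thm:rate}. For~\eqref{eq:L1}--\eqref{eq:L2} it follows from~\eqref{eq:compare}, since $q_1+m_1$ is then bounded. In both cases $q_1$ and $a^{-2}\sum_vN_v^{-1}$ are bounded, so it suffices to argue along subsequences on which they converge, say to $q$ and $h$.

If~\eqref{eq:L1}--\eqref{eq:L2} hold, then $q=\sigma^2+h$. Lemma~\ref{lem:suff} gives $X\Rightarrow\Nor(0,q)$, and~\eqref{eq:transfer} gives $(Z^N-1)/a\Rightarrow\Nor(0,\sigma^2)$.

Conversely, if $(Z^N-1)/a\Rightarrow\Nor(0,\sigma^2)$, then $X\Rightarrow\Nor(0,\sigma^2+h)$ by~\eqref{eq:transfer}. Lemma~\ref{lem:nec} gives~\eqref{eq:L1}. Lemma~\ref{lem:suff} then shows that $q=\sigma^2+h$, which is~\eqref{eq:L2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Take $a=N^{-1/2}$, so that $h=\#\{v:\beta_v=1\}$. We first show that (d) is equivalent to
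\begin{equation}\label{eq:star}
m_\eta\to0\ \text{ for every }\eta>0,\qquad\text{and}\qquad\sup_Nq_1<\infty.
\end{equation}
Since $p_A>1$ and
\[
\mu(g_A>t)=t\pi_A(g_A>t)+\int_t^\infty\pi_A(g_A>s)\,ds,
\]
the tail condition in~\eqref{eq:cond} is equivalent to
\begin{equation}\label{eq:mutail}
t^{p_A-1}\mu(g_A>t)\to0.
\end{equation}
When $\beta_A=1$, the condition $\mu(g_A)=\pi_A(g_A^2)<\infty$ also implies~\eqref{eq:mutail}. Put $t_N:=aN_A\sim N^{\beta_A-1/2}$, so that $t_N^{p_A-1}\sim1/a$.

Assume~\eqref{eq:star}. Then $\mu(g_A>t_N)\leq am_1=o(a)$. As $t_N\to\infty$ and $t_{N+1}/t_N\to1$, monotonicity gives~\eqref{eq:mutail}. If $\beta_v=1$, then $\mu(g_v\chi_1)\leq q_1$. Since $Y\leq N^{-1}\sum_Ag_A$, we have $\chi_1\to1$ $\mu$-almost everywhere, and Fatou's lemma gives $\mu(g_v)<\infty$. So (d) holds.

Assume (d). By~\eqref{eq:mutail}, $m_\eta\leq a^{-1}\sum_A\mu(g_A>\eta aN_A/J)\to0$. Next, $q_1=\sum_A(N/N_A)\mu(g_A\chi_1)$. The terms with $\beta_A=1$ are bounded. If $\beta_A>1$, then $p_A<2$ and
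\begin{equation}\label{eq:higher}
\frac N{N_A}\mu(g_A\chi_1)\leq\frac N{N_A}\int_0^{t_N}\mu(g_A>t)\,dt=\frac N{N_A}\,o\big(t_N^{2-p_A}\big)=o(1).
\end{equation}
So~\eqref{eq:star} holds.

\emph{(d) implies (b).} Let $|\varphi|\leq1$ and take $\chi$ as in Lemma~\ref{lem:suff}. By Lemma~\ref{lem:cum}(i),
\[
a^{-2}\Var R(\varphi\chi)=\sum_{A\in\An}\frac N{N_A}\pi_A\big((f_A[\varphi\chi])^2\big).
\]
Since $\pi_A((f_A[\varphi\chi])^2)\leq\mu(g_A\chi_1)$, the terms with $\beta_A>1$ vanish by~\eqref{eq:higher}. If $\beta_v=1$, then
\[
\pi_v\big((f_v\varphi-f_v[\varphi\chi])^2\big)\leq\mu(g_v(1-\chi))\to0,
\]
because $\mu(g_v)<\infty$ and $\mu(1-\chi)\to0$. Lemma~\ref{lem:suff} therefore applies with $s^2=\sum_{v:\beta_v=1}\pi_v((f_v\varphi)^2)$. By~\eqref{eq:star} and~\eqref{eq:compare}, $\eps=O(a)$. Hence~\eqref{eq:transfer} gives (b) with variance $s^2-h\mu(\varphi)^2$. This equals $\sigma_\rho^2(\varphi)$, because $\pi_v(f_v\varphi)=\mu(\varphi)$.

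\emph{(b) implies (a) and (c).} For (a), take $\varphi=1$. For (c), use~\eqref{eq:ratio} and Slutsky's theorem. This also gives the formula for $\sigma_\mu^2(\varphi)$.

\emph{(a) implies (d).} Theorem~\ref{thm:lf} gives~\eqref{eq:star}.

\emph{(c) implies (d).} Choose $\Lambda$ so large that $F:=\{\sum_Ag_A\leq\Lambda\}$ has $\mu(F)>0$. Set
\[
\varphi:=1-\frac{\ind_F}{\mu(F)},\qquad W:=-\frac{R(\ind_F)-\mu(F)}{a\,\mu(F)},
\]
so that $\mu(\varphi)=0$ and $R(\varphi)/a=X+W$. On $F$ we have $Y\leq\Lambda/N$, so $W$ has bounded moments of all orders by Lemma~\ref{lem:cum}(ii).

By (c) and the convergence $Z^N\to1$, the sequence $\rho^N(\varphi)/a=Z^N\mu^N(\varphi)/a$ has a centred normal limit. By~\eqref{eq:coupling}, $R(\varphi)=\rho^N(\varphi)+o_P(\eps)$. Therefore
\[
R(1)-1=R(\varphi)-aW=O_P(a)+o_P(\eps),
\]
and Lemma~\ref{lem:scale} forces $\eps=O(a)$. Consequently $X+W$ has a centred normal limit, and~\eqref{eq:compare} gives $\psi(a)\leq Ba^2$ for some constant $B$.

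For fixed $L$, the difference $\kappa_3(X_L+W)-\kappa_3(X_L)$ is a sum of joint cumulants, each having $W$ among its three arguments. Apply Lemma~\ref{lem:cum}(iv) with $y=La$, $y'=\Lambda/N$ and $V\leq LBa^2$, noting that $y'\leq y$ for large $N$. Each of these cumulants is $O(a^{-3}N^{-2})=O(N^{-1/2})$. Lemma~\ref{lem:nec} now gives~\eqref{eq:L1}. As $q_1\leq B$, \eqref{eq:star} holds.
\end{proof}

\section{Proof of Theorem~\ref{thm:indep}}\label{app:indep}

Let $k:=|A|$ and $\alpha:=2-1/(2k)$. For $v\in A$, let $E_v:=\{1,2,\dots\}\times\mathbb R/\mathbb Z$, with coordinates $(\ell_v,\theta_v)$. Under $K_v$ these are independent, $\theta_v$ is uniform, and $\ell_v=j$ with probability proportional to $2^{-\alpha j}$. All other spaces $E_v$ are single points.

Define $\mu$ as follows. With probability $2^{-j}$, all the $\ell_v$ equal $j$. Given this, $(\theta_v)_{v\in A}$ is uniform on the set where $\sum_{v\in A}\theta_v\in[0,2^{-j/2})$ modulo one. The angles in any proper subfamily are then independent and uniform.

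If $v$ is a strict ancestor of some node of $A$, take $w_{v_-}:=d\mu^{\Ch_v}/d\pi_{\Ch_v}$, so that $\pi_v=\mu^v$. These derivatives exist, as the computation below shows. At all other nodes take $w_{v_-}:=1$, and let $w:=d\mu/d\pi_\rf$. All normalizing constants equal one.

Let $B\in\An$. Put $i:=|B\cap A|$, and let $i'$ be the number of nodes of $B$ that are strict ancestors of some node of $A$. If $i+i'=0$, then $g_B=1$. Otherwise, the event that all levels $\ell_v$ in $\bm x_B$ equal $j$ has $\mu$-probability $2^{-j}$ and $\pi_B$-probability proportional to $2^{-(\alpha i+i')j}$. Set $d_B:=1/2$ if $A\subseteq\T_B$ and no node of $B$ is a strict ancestor of every node of $A$, and $d_B:=0$ otherwise. In the first case the constraint on the angles is present under $\mu^B$ and absent under $\pi_B$. In the second the angles have the same conditional law under both. Hence, $\mu$-almost everywhere, $g_B$ is a constant multiple of $2^{je_B}$, where $j$ is the common level and
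\[
e_B:=\alpha i+i'+d_B-1.
\]
Level $j$ has $\mu$-probability $2^{-j}$. Using $\pi_B(g_B^2)=\mu(g_B)$ when $|B|=1$ and~\eqref{eq:mutail} otherwise, we see that~\eqref{eq:cond} holds for $B$ if and only if $e_B<2|B|-1$. There are three cases.
\begin{itemize}
\item If $B=A$, then $e_B=\alpha k-1/2=2k-1$, and the condition fails.
\item If $B\subsetneq A$, then $e_B=\alpha|B|-1<2|B|-1$.
\item If $B$ contains a node outside $A$, then $\alpha i+i'\leq2|B|-1$, so $e_B\leq2|B|-3/2$.
\end{itemize}
Thus~\eqref{eq:cond} fails for $A$ and for no other antichain.\qed

\end{document}
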